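\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\I{{\mathbb I}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\X{{\mathbb X}}
\def\Z{{\mathbb Z}}
\def\Ss{{\mathbb S}}
\def\M{{\mathcal M}}
\def\J{{\mathcal J}}
\def\Ll{{\mathcal L}}
\def\Hh{{\mathcal H}}
\def\Ee{{\mathcal E}}
\def\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[A dual Lukacs theorem for exchangeable variables]{A DUAL LUKACS THEOREM FOR EXCHANGEABLE NON-COMMUTATIVE VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Lukacs property without prescribing a notion of independence. Consider an infinite exchangeable sequence of positive variables with all moments in a tracial $W^*$-probability space, such that the regression of one term on the others is constant. Assume that, for infinitely many $n$, the sum $\V$ of the first $n$ terms can be interchanged with the sum of the next $n$ terms without changing their joint distribution with $\V^{-1/2}\X_1\V^{-1/2}$ and the remaining terms. We prove that the sequence is a mixture of sequences of three types: independent Wishart matrices on a Jordan algebra, freely independent free Poisson variables, and shifted anticommuting variables. All three types occur. In particular, if the sequence generates a factor and the spectrum of $\X_1$ has at least three points, then the variables must be free.
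\end{abstract}
\maketitle

\section{Introduction}

Let $X$ and $Y$ be independent, positive, non-degenerate random variables. Lukacs \cite{Lu} showed that
$$
U=\frac{X}{X+Y}\qquad\mbox{and}\qquad V=X+Y
$$
are independent exactly when $X$ and $Y$ have gamma distributions with a common scale. In the dual form of this theorem, due to Bobecka and Weso\l{}owski \cite{BW}, one starts from independent $U$ and $V$ and requires two conditional moments of $Y$ given $X$ to be constant.

The theorem has two non-commutative continuations. For independent random matrices it leads to the Wishart distribution \cite{OR}, and more generally to Wishart distributions on symmetric cones \cite{CL}. Letac and Weso\l{}owski \cite{LW} showed that, for independent vectors in a finite-dimensional space, suitable quadratic regressions even produce the Jordan algebra behind the cone. For free variables the theorem leads to the free Poisson distribution. The characterization is in \cite{BB}, freeness of the quotient and the sum is in \cite{Sz2}, and multivariate versions are in \cite{EHH,ADNS}. The dual regressions were carried over to free variables in \cite{SW} for the orders $(1,2)$, and in \cite{Sz1} for the orders $(-1,1)$ and $(-2,-1)$.

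In all these results the kind of independence is fixed beforehand. The agreement between the classical and free answers, stressed in \cite{Sz1}, is observed case by case. This leaves open whether other kinds of independence have a Lukacs theorem of their own. For Bernstein's characterization of the normal law there are many such kinds: Lehner \cite{Le2} extended it to the generalized Gaussian variables of Bo\.zejko and Speicher \cite{BS}, which include the $q$-Gaussian variables for all $q\in[-1,1]$.

Here we treat the independence itself as the unknown. We take an exchangeable sequence of positive variables $\X_1,\X_2,\ldots$ with all moments in a tracial probability space, and keep two ingredients of the dual scheme. The first is a constant regression of order one. The second is independence of the quotient and the sum of $n$ terms, required for infinitely many $n$. In the spirit of Lehner's exchangeability systems \cite{Le1}, we take it to mean only that the quotient cannot distinguish its own sum from the sum of $n$ other terms.

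Theorem \ref{main} says that, up to mixtures, there are exactly three families of solutions. The first consists of independent Wishart matrices, including gamma variables. The second consists of freely independent free Poisson variables. The third, which we have not found in the literature on the Lukacs property, consists of shifted generators of a Clifford algebra. Thus in this setting the Lukacs property, unlike the Bernstein property, determines the possible notions of independence. In particular it has no $q$-deformation (Corollary \ref{q}).

The theorem also gives a characterization of freeness (Corollary \ref{free}). Exchangeability alone yields only a weak form of conditional independence \cite{Ko}, and the de Finetti theorem of K\"ostler and Speicher \cite{KS} obtains freeness from quantum permutations. Our hypotheses use ordinary automorphisms only. Since we need a whole sequence, the two-variable characterizations quoted above are not special cases of our result.

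Section 2 fixes the setting and the two hypotheses. In Section 3 we describe the three families, derive an integration by parts formula, and deduce from it a symmetry of Jordan multiplication. Section 4 contains the classification and its consequences.

\section{Preliminaries}

Throughout, $(\mathcal A,\varphi)$ is a von Neumann algebra with a faithful normal tracial state. We refer to \cite{NS} for free probability and to \cite{Ta} for direct integrals and the center-valued trace. Random variables are elements of the $*$-algebra $\Ll(\mathcal A)=\bigcap_{p<\infty}L^p(\mathcal A,\varphi)$. Convergence in $\Ll(\mathcal A)$ means convergence in every $L^p$, $p<\infty$. For sequences bounded in every $L^p$ it follows from convergence in $L^2$. Two families of self-adjoint variables have the same distribution if a trace-preserving isomorphism of the generated von Neumann algebras carries one to the other.

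Let $\X_1,\X_2,\ldots$ be positive and exchangeable, that is, with distribution invariant under finite permutations. Let $\M_I$ be the von Neumann algebra generated by $\X_i$, $i\in I$, and put
$$
\M=\M_{\N},\qquad \Ll=\Ll(\M),\qquad \Z_i=\X_i-\I.
$$
Finite permutations act on $\M$ by automorphisms. We write $\varphi_\infty$ for the conditional expectation onto the invariant elements, and $\tau$ for the center-valued trace of $\M$. We call the sequence \emph{ergodic} if every invariant central element is a scalar.

An element \emph{does not involve} $k$ if it lies in $\Ll(\M_{\N\setminus\{k\}})$. It is \emph{supported by} a finite set $F$ if it is fixed by all permutations that fix $F$ pointwise. For example, if $P$ is a polynomial in $\X_i$, $i\in F$, then $P$ and $\tau(P)$ are supported by $F$. The next lemma is standard, compare \cite{Ko}.

\begin{lemma}\label{exch}
Let $a\in\Ll$ be supported by $F$.
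\begin{itemize}
\item[(i)] $a\in\Ll(\M_I)$ for every infinite $I\supset F$.
\item[(ii)] If $a_1,a_2,\ldots$ are images of $a$ under permutations carrying $F$ to pairwise disjoint sets, then $\frac1n\sum_{i\le n}a_i\to\varphi_\infty(a)$.
\item[(iii)] $\varphi(ab)=\varphi(\varphi_\infty(a)b)$ for $b\in\Ll(\M_{\N\setminus F})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), approximate $a$ by an element of $\M_G$ with $G$ finite, and move $G\setminus F$ into $I$ while fixing $F$. In (ii) the $a_i$ have equal norms and equal pairwise inner products, so their averages converge. The limit is invariant and has the same inner products with invariant elements as $a$. For (iii) we may assume $b\in\M_G$ with $G$ finite and disjoint from $F$. Then we apply (ii) with permutations fixing $G$ pointwise.
\end{proof}

Our first hypothesis is constancy of regression, with the constant normalized to one:
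\begin{equation}\label{R}
\varphi(\X_1\,|\,\X_2,\X_3,\ldots)=\I.
\end{equation}
It says that $\varphi(\Z_kb)=0$ whenever $b$ does not involve $k$. For the second hypothesis, let $n\ge2$ and
$$
\V=\X_1+\dots+\X_n,\qquad \V'=\X_{n+1}+\dots+\X_{2n},\qquad \U=\V^{-\frac12}\X_1\V^{-\frac12}.
$$
The inverse is taken on the support of $\V$, so $0\le\U\le\I$ and $\X_1=\V^{\frac12}\U\V^{\frac12}$. The \emph{Lukacs property of order $n$} is
\begin{equation}\label{L}
(\U,\V,\V',\X_{2n+1},\X_{2n+2},\ldots)\stackrel{d}{=}(\U,\V',\V,\X_{2n+1},\X_{2n+2},\ldots).
\end{equation}

We write $[a,b]=ab-ba$ and $a\circ b=L_ab=\frac12(ab+ba)$. A \emph{word} is a product of letters $\Z_i$. A \emph{Jordan monomial} is an expression built from these letters by the operation $\circ$. A \emph{Jordan polynomial} is a real linear combination of $\I$ and Jordan monomials. An expression is \emph{paired} if each index occurring in it occurs exactly twice.

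A Jordan algebra is a real space of self-adjoint elements which contains $\I$ and is closed under $\circ$. Together with $a,b,c$ it contains $abc+cba$. A weakly closed Jordan algebra is also closed under real bounded Borel functional calculus and under suprema of projections, see \cite{HS}.

\section{Auxiliary results}

We begin with the three families.

\emph{Wishart sequences.} Let $\Ee$ be a Jordan algebra of Hermitian matrices which generates $M_N(\C)$, and let $\tr$ be the normalized trace. The $\X_i$ are independent positive semidefinite random elements of $\Ee$ such that, for some $s>0$ and all small $\theta\in\Ee$,
\begin{equation}\label{wish}
\E\,e^{\tr(\theta\X_i)}=\det(\I-s\theta)^{-1/(sN)}.
\end{equation}
The state is $\varphi=\E\tr$. Such an $\Ee$ is simple. By \cite{JNW} it is isomorphic to the algebra of real, complex or quaternionic Hermitian matrices of some size, or to a spin factor. Formula \eqref{wish} defines the Wishart distribution with mean $\I$ on the cone of $\Ee$. For $N=1$ it is the gamma distribution.

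\emph{Free Poisson sequences.} The $\X_i$ are free, and each has the free Poisson distribution with rate $\sigma^{-2}$ and jump size $\sigma^2$, where $\sigma>0$.

\emph{Clifford sequences.} Here $\X_i=\I+\sigma\Ss_i$, where $0\le\sigma\le1$ and the self-adjoint $\Ss_i$ satisfy $\Ss_i\Ss_j+\Ss_j\Ss_i=2\delta_{ij}\I$. These relations force every non-empty product of distinct $\Ss_i$ to have trace zero, so they determine the distribution.

\begin{proposition}\label{direct}
Each of these sequences is exchangeable, satisfies \eqref{R}, and satisfies \eqref{L} for all sufficiently large $n$.
\end{proposition}
\begin{proof}
Only \eqref{L} needs comment. For two independent Wishart variables with a common scale and an almost surely invertible sum, the quotient is independent of the sum \cite{CL}. For two free variables with free Poisson laws, a common jump size and total rate greater than $1$, the quotient is free from the sum \cite{Sz2}. Apply these results to $\X_1$ and $\V-\X_1$ with $n$ large. Then $\U,\V,\V',\X_{2n+1},\ldots$ are independent, respectively free. Since $\V\stackrel{d}{=}\V'$, this gives \eqref{L}.

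In the Clifford case put $g=n^{-1/2}\sum_{i\le n}\Ss_i$, $g'=n^{-1/2}\sum_{n<i\le2n}\Ss_i$ and $d=\Ss_1-n^{-1/2}g$. Then $\V=n\I+\sigma\sqrt n\,g$ and $\X_1=\V/n+\sigma d$. As $g^2=\I$ and $dg=-gd$, we get
$$
\U=\frac1n\I+\frac{\sigma d}{\sqrt{n^2-\sigma^2n}}.
$$
The reflection of the real span of the $\Ss_i$ which interchanges $g$ and $g'$ fixes $d$ and all $\Ss_i$ with $i>2n$. It extends to a trace-preserving automorphism, and \eqref{L} follows.
\end{proof}

The next lemma is the only place where \eqref{L} is used. Its proof follows the idea of Stein's exchangeable pairs \cite{St}. For a polynomial $P$ in $\X_j$ with non-commuting coefficients, $\partial_jP[a]$ denotes the derivative in the direction $a$. It is the sum of the terms obtained by replacing one occurrence of $\X_j$ by $a$.

\begin{lemma}\label{parts}
Assume \eqref{R}, and assume \eqref{L} for infinitely many $n$. If $j\ne k$ and $P$ is a polynomial in $\X_j$ with coefficients in $\Ll(\M_{\N\setminus\{j,k\}})$, then
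\begin{equation}\label{SD}
\varphi(\Z_jP)=\varphi\big(\Z_k\,\partial_jP[\Z_k\circ\X_j]\big).
\end{equation}
\end{lemma}
\begin{proof}
By density we may suppose that the coefficients depend on finitely many variables. By exchangeability we take $j=1$ and, for each $n$, move those variables beyond $2n$. All estimates below hold in every $L^p$.

Expanding an even power and using \eqref{R} gives $\sum_{i\le n}\Z_i=O(n^{1/2})$. Put $\Delta=\V'-\V$, $A=(\V/n)^{1/2}$ and $B=(\V'/n)^{1/2}$. Since $|\sqrt t-1-\frac{t-1}2|\le(t-1)^2$ for $t\ge0$, we have
$$
\Delta=O(n^{1/2}),\qquad A-\I,\ B-\I=O(n^{-1/2}),\qquad B-A=\frac{\Delta}{2n}+O(n^{-1}).
$$
Let $u=n\U$. Then $\X_1=AuA$, so
$$
\|\X_1-u\|_p=\|(A-\I)uA+u(A-\I)\|_p\le C_p\,n^{-1/2}\|u\|_{2p}.
$$
Starting from $\|u\|_\infty\le n$, this yields successively $u=O(n^{1/2})$, $u=O(1)$ and $u=\X_1+O(n^{-1/2})$. Hence $\X_1'=BuB$ satisfies
$$
\X_1'-\X_1=(B-A)uB+Au(B-A)=\frac1n\,\Delta\circ\X_1+O(n^{-1}).
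$$
The symmetry \eqref{L} sends $\X_1$ to $\X_1'$ and $\Delta$ to $-\Delta$, and it fixes the coefficients of $P$. Therefore
$$
-2\varphi(\Delta P(\X_1))=\varphi\big(\Delta(P(\X_1')-P(\X_1))\big)
=\frac1n\varphi\big(\Delta\,\partial_1P[\Delta\circ\X_1]\big)+O(n^{-1/2}).
$$
By \eqref{R} the left side equals $2\varphi(\Z_1P)$. On the right, expand both copies of $\Delta$ into terms $\pm\Z_i$. Terms with two different indices vanish by \eqref{R}. The term with both indices equal to $1$ is bounded. Each of the other $2n-1$ terms equals the right side of \eqref{SD}. Now let $n\to\infty$.
\end{proof}

Call a positive exchangeable sequence \emph{admissible} if \eqref{SD} holds for all $j\neq k$ and all polynomials $P$ in the variables $\X_i$, $i\ne k$. For such a sequence, a word in which some index occurs exactly once has trace zero.

\begin{lemma}\label{pairing}
Let $g_1,\ldots,g_m$ be Jordan monomials. There is a finite list of paired $m$-tuples $(g_1^t,\ldots,g_m^t)$ of Jordan monomials such that
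$$
\varphi(g_{\pi(1)}\cdots g_{\pi(m)})=\sum_t\varphi(g^t_{\pi(1)}\cdots g^t_{\pi(m)})
$$
for every admissible sequence and every ordering $\pi$. If $g_r$ is a single letter whose index occurs exactly twice in $(g_1,\ldots,g_m)$, then $g_r^t=g_r$. In particular, the traces of paired words determine all joint moments.
\end{lemma}
\begin{proof}
If an index occurs once, take the empty list. If $j$ occurs at least three times, mark one occurrence and choose a new index $k$. By \eqref{SD} and traciality, we may replace the marked letter by $\Z_k$ and sum over all ways of replacing one other $\Z_j$ by $\Z_k+\Z_k\circ\Z_j$. This rule does not depend on $\pi$. In every resulting term $k$ occurs twice, $j$ occurs less often than before, and the other letters are untouched. So the procedure terminates.
\end{proof}

We come to the main lemma. Its first case is an analogue, with anticommutators in place of commutators, of the four-term relation for chord diagrams \cite{BN}.

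\begin{lemma}\label{jordan}
Let the sequence be admissible and ergodic. Let $h$ be a Jordan polynomial, let $a,b$ be polynomials, and let $k$ occur in none of them. Then
\begin{equation}\label{J}
\varphi\big((\Z_k\circ h)\,a\,\Z_k\,b\big)=\varphi\big(\Z_k\,a\,(\Z_k\circ h)\,b\big).
\end{equation}
Moreover, $\varphi_\infty(h)=\varphi(h)\I$.
\end{lemma}
\begin{proof}
By Lemma \ref{pairing} it suffices to prove \eqref{J} when $h$ is a Jordan monomial, $a,b$ are words, and the whole expression is paired. We describe this statement by saying that $h$ can be \emph{moved along} the pair $k$. We use induction on the degree $d$ of $h$.

\emph{Degree one.} Let $u,v,w$ be words not containing the distinct indices $j,k,l$. Put
\begin{align*}
c_1&=\varphi\big((\Z_k\circ\Z_l)\,u\,\Z_k\,v\,\Z_l\,w\big),\\
c_2&=\varphi\big(\Z_k\,u\,(\Z_k\circ\Z_l)\,v\,\Z_l\,w\big),\\
c_3&=\varphi\big(\Z_k\,u\,\Z_l\,v\,(\Z_k\circ\Z_l)\,w\big).
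\end{align*}
These numbers do not change when $k$ and $l$ are interchanged. Apply \eqref{SD} to each of the three letters $\Z_j$ in $\varphi(\Z_ju\Z_jv\Z_jw)$. Terms in which $j$ occurs once vanish, and we obtain
$$
c_2+c_3=c_1+c_3=c_1+c_2.
$$
Thus $c_1=c_2=c_3$, which is \eqref{J} for $h=\Z_l$.

\emph{Open monomials.} Let $d\ge2$, and suppose that some index $l$ occurs exactly once in $h$. We call such an $h$ open. Then $h=L_{g_1}\cdots L_{g_r}\Z_l$, where the $g_i$ are Jordan monomials of degree less than $d$. By induction we can move $g_r,g_{r-1},\ldots,g_1$ in turn along the pair $l$. This replaces $h$ by $\Z_l$, and the other letter $\Z_l$ by $L_{g_r}\cdots L_{g_1}\Z_l$. Doing so on both sides of \eqref{J} reduces it to degree one.

\emph{Closed monomials.} Suppose that $h=h_1\circ h_2$ is itself paired. We show that $y=\varphi_\infty(h)$ is central. Let $h'$ be a copy of $h$ with new indices, and let $m$ be one more new index. By Lemma \ref{exch},
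$$
-\|[y,\Z_m]\|_2^2=\varphi([h,\Z_m]\,[h',\Z_m]).
$$
We have
$$
[h,\Z_m]=[h_1,h_2\circ\Z_m]+[h_2,h_1\circ\Z_m].
$$
Each summand has the form $[f,g]$, where $f$ has degree less than $d$ and $g$ is open of degree at most $d$. So both $f$ and $g$ can be moved along the pairs of $h'$. Consider the derivation
$$
\delta=[[f,g],\,\cdot\,]=4(L_fL_g-L_gL_f).
$$
By traciality, $\varphi([f,g][h',\Z_m])=\varphi(\delta(h')\Z_m)$. Expand $\delta(h')$ as a sum over the letters of $h'$. Moving $L_fL_g$ from one letter of a pair to the other turns it into $L_gL_f$, so moving $\delta$ turns it into $-\delta$. The two terms belonging to each pair therefore cancel, and $[y,\Z_m]=0$.

As $y$ is invariant, it commutes with all $\X_i$. Its resolvent is then central and invariant, so $y$ is a scalar by ergodicity. By Lemma \ref{exch}(iii) we may replace $h$ by this scalar on both sides of \eqref{J}. This completes the induction.

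Finally, let $h$ be any Jordan monomial and $h'$ a copy with new indices. Run the procedure of Lemma \ref{pairing} separately on $h$ and $h'$. It produces paired monomials with disjoint indices, which can be replaced by their traces. Hence $\varphi(\varphi_\infty(h)^2)=\varphi(hh')=\varphi(h)^2$, and $\varphi_\infty(h)$ is a scalar.
\end{proof}

For the rest of this section the sequence is admissible and ergodic. By Lemma \ref{jordan}, $\varphi_\infty(\Z_1^2)=\sigma^2\I$ for some $\sigma\ge0$. We assume $\sigma>0$ and put $\Ss_i=\Z_i/\sigma$.

We first check that polynomials are dense. There is a symmetric positive measure $\gamma$ on $[0,\infty)^2$ with $\gamma(A\times B)=\varphi(\Z_2\,1_A(\X_1)\,\Z_2\,1_B(\X_1))$. H\"older's inequality for $\gamma$ gives, for $0\le r\le m$,
$$
\varphi(\Z_2\X_1^r\Z_2\X_1^{m-r})\le\varphi(\Z_2^2\X_1^m)=\sigma^2\varphi(\X_1^m).
$$
So \eqref{SD} implies $\varphi(\X_1^{m+1})\le(1+m\sigma^2)\varphi(\X_1^m)$. Thus $\X_1$ has a finite exponential moment, and every bounded Borel function of $\X_1$ is a limit in $\Ll$ of polynomials in $\X_1$. It follows that polynomials in $\X_i$, $i\in I$, are dense in $\Ll(\M_I)$. Consequently \eqref{SD} holds with coefficients as in Lemma \ref{parts}, and \eqref{J} holds for all $a,b\in\Ll$ not involving $k$.

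Let $\Hh$ be the $L^2$-closure of the Jordan polynomials. Let $\J$ be the weakly closed Jordan algebra generated by the real bounded Borel functions of the individual $\X_i$. Then $\J$ generates $\M$, and by the preceding paragraph its $L^2$-closure is $\Hh$. In fact $\J=\Hh\cap\M$. Indeed, if $h_n\in\J$ converge in $L^2$ to a bounded $h$, then their truncations at the level $\|h\|$ converge to $h$ strongly.

For $a\in\Ll$ define
$$
\Gamma(a)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\Ss_ka\Ss_k,\qquad
T(a)=\lim_{n\to\infty}\frac1n\sum_{m=1}^n\Gamma^m(a).
$$
The first limit exists for polynomials, as in Lemma \ref{exch}(ii), and then for all $a$ by H\"older's inequality. The map $\Gamma$ is unital, completely positive and symmetric with respect to $\varphi$, and it fixes central elements. So it is a contraction in every $L^p$, and $\tau\circ\Gamma=\tau$. The second limit exists by the mean ergodic theorem, and $T$ is the projection onto the fixed points of $\Gamma$. Both maps preserve $\Hh$, hence also $\J$. By exchangeability,
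\begin{equation}\label{G}
\varphi(\Ss_ka\Ss_kb)=\varphi(\Gamma(a)b)\qquad\mbox{if $a,b$ do not involve $k$.}
\end{equation}

The map $T$ is an iterated limit of maps $x\mapsto\sum_ta_txb_t$, where the polynomials $a_t,b_t$ can be chosen to avoid any given finite set of indices. This has two consequences, which we use below. First, \eqref{SD} remains true when $P$ has factors $T(Q)$ with $Q$ a polynomial, the derivative of such a factor being $T(\partial_jQ[\,\cdot\,])$. Second, \eqref{J} remains true when $T$ is applied to the first factor on each side.

\begin{lemma}\label{structure}
Put $\kappa=\varphi(\tau(\Ss_1)^2)$.
\begin{itemize}
\item[(i)] $\Gamma([h,a])=-[h,\Gamma(a)]$ for $h\in\J$ and $a\in\M$.
\item[(ii)] $T=\tau$ on $\Hh$.
\item[(iii)] If $g,h$ are Jordan polynomials not containing the index $k$, and $z\in\Ll$ is central and does not involve $k$, then
\begin{equation}\label{cov}
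\varphi\big(\tau(\Ss_kh)\,\tau(\Ss_kg)\,z\big)=\kappa\,\varphi\big(\tau(hg)\,z\big).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{G}, equation \eqref{J} reads $\Gamma(ha)+h\Gamma(a)=\Gamma(a)h+\Gamma(ah)$ for a Jordan polynomial $h$ and a polynomial $a$. Part (i) follows by continuity.

For $g,h\in\J$, two applications of (i) give $[h,\Gamma(g)]=[\Gamma(h),g]$. Iterating and averaging, we get $[h,T(g)]=[T(h),g]$. Replacing $h$ by $T(h)$ gives $[T(h),g]=[T(h),T(g)]$. The fixed points of a trace-preserving unital completely positive map form an algebra, so $\Gamma$ fixes the last commutator. By (i) it also changes its sign. Hence $T(h)$ commutes with $\J$ and is central. Thus $T(h)=\tau(T(h))=\tau(h)$, and (ii) follows by continuity.

By (ii), $\tau(\Ss_k)\Ss_k=T(\Ss_k)\circ\Ss_k$ belongs to $\Hh$. It is supported by $\{k\}$, and by Lemma \ref{jordan} its image under $\varphi_\infty$ is $\kappa\I$. Now \eqref{J} and Lemma \ref{exch}(iii) show that the left side of \eqref{cov} equals
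$$
\varphi\big(T(\Ss_k\circ h)\,\Ss_k\,gz\big)=\varphi\big(T(\Ss_k)\,(\Ss_k\circ h)\,gz\big)=\kappa\,\varphi(hgz).
$$
This proves (iii).
\end{proof}

\section{Main results}

We now show that the examples of Proposition \ref{direct} account for all solutions.

\begin{theorem}\label{main}
Let $\X_1,\X_2,\ldots$ be an exchangeable sequence of positive variables with all moments in a tracial $W^*$-probability space. Assume that \eqref{R} holds, and that \eqref{L} holds for infinitely many $n$. Then there are a probability measure $\nu$ and sequences $(\X_i^t)_{i\ge1}$, each of them a Wishart, free Poisson or Clifford sequence with state $\varphi_t$, such that for all $i_1,\ldots,i_m$
$$
\varphi(\X_{i_1}\cdots\X_{i_m})=\int\varphi_t(\X^t_{i_1}\cdots\X^t_{i_m})\,\nu(dt).
$$
The joint moments are those of a single such sequence if $\M$ is a factor, or if
\begin{equation}\label{fact}
\varphi(ab)=\varphi(a)\varphi(b)\qquad\mbox{for all $a\in\M_F$, $b\in\M_G$ with $F,G$ finite and disjoint.}
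\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. Reduction to the ergodic case.}
Let $\mathcal C$ be the algebra of invariant central elements of $\M$. By Lemmas \ref{exch}(i) and \ref{parts}, equation \eqref{SD} holds with $P$ replaced by $zP$ for every $z\in\mathcal C$. Disintegrate $(\M,\varphi)$ over $\mathcal C$. On the center of $\M$ this is the ergodic decomposition for the countable group of finite permutations. Admissibility consists of countably many conditions, so in almost every fiber the sequence is admissible and ergodic.

If $\M$ is a factor, then $\mathcal C=\C\I$. The same holds under \eqref{fact}, because Lemma \ref{exch} then gives $\varphi_\infty=\varphi(\cdot)\I$. It therefore suffices to identify the moments of an admissible ergodic sequence. If $\sigma=0$, then $\X_i=\I$, which is a Clifford sequence. So let $\sigma>0$. We distinguish cases according to the constant $\kappa$ of Lemma \ref{structure}.

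\medskip
\emph{Step 2. If $\kappa>0$, the moments are those of a Wishart sequence.}
Write the center of $\M$ as $L^\infty(\Omega,\mathbb P)$ with $\Omega$ standard, and $\M$ as a direct integral of factors $(\M_\omega,\tau_\omega)$. Let $\Ee_\omega$ be the space of Jordan polynomials evaluated at $\omega$, with the inner product $\tau_\omega(ab)$.

Let $h_1,\ldots,h_d$ be Jordan polynomials whose Gram matrix $G=(\tau(h_\alpha h_\beta))$ is invertible with positive probability. Choose $\varepsilon>0$ such that the event $B=\{G\ge\varepsilon\}$ has positive probability. For a new index $k$ put $v=(\tau(\Ss_kh_\alpha))_\alpha$. Bessel's inequality gives $v^{\top}G^{-1}v\le\tau(\Ss_k^2)$ on $B$. Integrating over $B$ and using \eqref{cov}, we get
$$
\kappa d\,\mathbb P(B)\le\varphi(\Ss_k^2\,1_B)=\mathbb P(B).
$$
Hence $\dim\Ee_\omega\le1/\kappa$ almost surely. The associative algebra generated by a finite-dimensional Jordan algebra is spanned by ordered products of distinct basis elements. So $\M_\omega$ is a finite-dimensional factor, that is, a full matrix algebra.

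The probability that $\X_1,\ldots,\X_n$ generate $\Ee_\omega$ tends to $1$. By exchangeability, so does the probability that $\X_2,\X_4,\ldots,\X_{2n}$ generate it. Thus the variables with even indices generate $\Ee_\omega$ almost surely.

Let $\mathcal G$ be the $\sigma$-field generated by $\tau(w)$, where $w$ runs over the words with even indices. By Lemma \ref{exch}(i), $L^\infty(\mathcal G)\subset\M_{2\N}$. The numbers $\tau_\omega(w)$ determine $\M_\omega$, together with these generators, up to a unique isomorphism. Conditionally on $\mathcal G$ we may therefore identify $(\M_\omega,\Ee_\omega)$ with a fixed pair $(M_N(\C),\Ee)$. The variables $\X_j$ with odd $j$ become positive semidefinite random elements of $\Ee$. Their coordinates are $\tau(\X_jh)=T(\X_j\circ h)$, where $h$ is a Jordan polynomial with even indices.

Let $h$ be such a polynomial, let $z\in L^\infty(\mathcal G)$, and let $\Phi$ be a polynomial in finitely many coordinates $\tau(\X_ih_\alpha)$. Fix an odd $j$, and write $\Phi_\alpha$ for the derivative of $\Phi$ with respect to $\tau(\X_jh_\alpha)$. Take a new odd index $k$ and put $s=\sigma^2\kappa$. Then \eqref{SD} and \eqref{cov} give
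\begin{align*}
\varphi(\Z_jh\,\Phi z)&=\sum_\alpha\varphi\big(\tau(\Z_kh)\,\tau(\Z_k(\X_j\circ h_\alpha))\,\Phi_\alpha z\big)\\
&=s\sum_\alpha\varphi\big(\tau((h\circ\X_j)h_\alpha)\,\Phi_\alpha z\big).
\end{align*}
Let $\E$ denote the conditional expectation given $\mathcal G$. We conclude that, almost surely,
\begin{equation}\label{stein}
\E\big(\tr((\X_j-\I)h)\,\Phi\big)=s\,\E\big(\partial_j\Phi[h\circ\X_j]\big)
\end{equation}
for all $h\in\Ee$ and all polynomial functions $\Phi$ of the odd variables.

With $h=\I$ this gives $\E(\tr\X_j)^{m+1}=(1+sm)\,\E(\tr\X_j)^m$. Since $\X_j\ge0$, its norm has a finite exponential moment. Hence \eqref{stein} holds for $\Phi=\exp\sum_i\tr(\theta_i\X_i)$, where the sum is finite and the $\theta_i\in\Ee$ are small. For $m_j=\E(\X_j\Phi)/\E\Phi\in\Ee$ it reads
$$
(\I-s\theta_j)\circ m_j=\I.
$$
So $m_j=(\I-s\theta_j)^{-1}$. As $m_j$ is the gradient of $\log\E\Phi$ with respect to $\theta_j$, we obtain
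$$
\E\Phi=\prod_i\det(\I-s\theta_i)^{-1/(sN)}.
$$
Thus, given $\mathcal G$, the odd variables form a Wishart sequence.

Let $w$ be a word with odd indices, and average $\tau(w)$ over copies with disjoint odd indices. By the conditional law of large numbers the limit is $\E\tr w$. By Lemma \ref{exch}(ii) the limit is invariant. It is also central, so by ergodicity it equals $\varphi(w)$. Almost every conditional Wishart sequence therefore has the moments of $(\X_i)$.

\medskip
\emph{Step 3. If $\kappa=0$, then $\tau(h)=\varphi(h)\I$ for $h\in\Hh$.}
By \eqref{cov}, $\tau(\Z_kg)=0$ for every Jordan polynomial $g$ not containing $k$. Let $h$ be a Jordan polynomial with set of indices $F$, and let $y=\tau(h)-\varphi(h)\I$. We prove that $\varphi(wy)=0$ for every word $w$, by induction on the number of letters of $w$ with index in $F$.

If there is no such letter, use Lemma \ref{exch}(iii) and $\varphi_\infty(y)=0$. Otherwise, since $y$ is central, we may assume $w=\Z_jw_0$ with $j\in F$. For a new index $k$, \eqref{SD} gives
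$$
\varphi(wy)=\varphi\big(\Z_k\,\partial_jw_0[\Z_k\circ\X_j]\,y\big)+\varphi\big(\Z_kw_0\,\tau(\partial_jh[\Z_k\circ\X_j])\big).
$$
The first term vanishes by induction. In the second, $\partial_jh[\Z_k\circ\X_j]$ is a sum of terms $L_{g_1}\cdots L_{g_r}\Z_k$, with Jordan polynomials $g_i$ not containing $k$. For each of them
$$
\tau(L_{g_1}\cdots L_{g_r}\Z_k)=\tau(\Z_k\,L_{g_r}\cdots L_{g_1}\I)=0.
$$
Hence $y=0$, and the claim follows by continuity.

We record a consequence:
\begin{equation}\label{link}
f\J e\ne\{0\}\qquad\mbox{for all non-zero projections }e,f\in\J.
\end{equation}
Indeed, let $p$ be the supremum of the range projections of $he$, $h\in\J$. These are the supports of the elements $heh$, so $p\in\J$. For $g,h\in\J$ we have
$$
ghe=(ghe+ehg)e-e(hge),
$$
so the range of $ghe$ lies under $p$. Thus $p$ commutes with $\J$, and $p=\tau(p)$ is a scalar. Hence $p=\I$, which implies \eqref{link}.

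\medskip
\emph{Step 4. If $\kappa=0$ and $\J$ has no minimal projection, the sequence is free Poisson.}
We show that $\Gamma=\tau$ on all of $\M$.

Let $p\in\J$ be a projection with $q=\I-p\ne0$. By Lemma \ref{structure}(i), the element $\Gamma(p)\in\J$ commutes with $q\J q$. If $q\Gamma(p)$ were not a multiple of $q$, its spectral projections would give a splitting $q=e+f$ contradicting \eqref{link}. So $q\Gamma(p)=\beta q$, and taking traces gives $\beta\le\varphi(p)/\varphi(q)$.

For $x\in p\M q$ we have $[p,x]=x$. Hence $[p,\Gamma(x)]=-\Gamma(x)$, which means that $\Gamma(x)\in q\M p$. The Schwarz inequality for $\Gamma$ now gives
\begin{equation}\label{small}
\|\Gamma(x)\|_2^2=\varphi\big(p\,\Gamma(x)^*\Gamma(x)\big)\le\varphi\big(p\,\Gamma(x^*x)\big)=\varphi\big(\Gamma(p)\,x^*x\big)\le\frac{\varphi(p)}{\varphi(q)}\,\|x\|_2^2.
\end{equation}

Take any $x\in\M$, a projection $e\in\J$ and $\varepsilon\in(0,1)$. As $\J$ has no minimal projection, we can split $e$ and $\I-e$ into finitely many projections $p_i\in\J$ of trace at most $\varepsilon$. Put $x_0=\sum_ip_ixp_i$, so that $x-x_0=\sum_ip_ix(\I-p_i)$. The images of these summands under $\Gamma$ lie in the mutually orthogonal spaces $\M p_i$. By \eqref{small},
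$$
\|\Gamma(x)-\Gamma(x_0)\|_2^2\le\frac{\varepsilon}{1-\varepsilon}\,\|x\|_2^2.
$$
Since $x_0$ commutes with $e$, so does $\Gamma(x_0)$ by Lemma \ref{structure}(i). Letting $\varepsilon\to0$, we see that $\Gamma(x)$ commutes with every projection of $\J$. So it is central, and $\Gamma(x)=\tau(\Gamma(x))=\tau(x)$.

By Step 3, $\tau(\Ss_k\Ss_l)=\delta_{kl}\I$. Bessel's inequality over the center gives $\sum_l\|\tau(\Ss_lx)\|_2^2\le\|x\|_2^2$ for every polynomial $x$. The terms with $l$ not occurring in $x$ are all equal, so they vanish.

Up to rotation, a paired word with a crossing has the form $\Ss_k\,a\Ss_lb\,\Ss_k\,c$, where $l$ does not occur in $a$ or $b$. By \eqref{G} its trace is $\varphi(\tau(\Ss_lba)\,c)=0$. A non-crossing paired word in the $\Ss_i$ has trace $1$, since adjacent pairs can be deleted one after another.

The free Poisson sequence with the same $\sigma$ has the same traces of paired words. It is admissible by Proposition \ref{direct} and Lemma \ref{parts}. By Lemma \ref{pairing} the two sequences have the same joint moments. In particular the $\X_i$ are bounded and free.

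\medskip
\emph{Step 5. If $\kappa=0$ and $\J$ has a minimal projection, the sequence is a Clifford sequence.}
We use the Peirce decomposition, as in \cite{JNW}. Let $e$ be minimal, so that $e\J e=\R e$. For a non-zero projection $f\in\J$, choose $x=fhe\ne0$ with $h\in\J$, using \eqref{link}. Then $x^*\J x\subset\R e$ and $xx^*\in\J$. Hence $xx^*$ is a multiple of a minimal projection of $\J$ which lies under $f$ and has trace $\varphi(e)$. Repeating this, we get $\I=p_1+\dots+p_r$ with minimal projections of equal trace.

Put $H_{ij}=p_i\J p_j$. These real spaces are non-zero, $H_{ii}=\R p_i$ and $H_{ij}^*=H_{ji}$. Every element of $H_{ij}$ is a real multiple of a partial isometry from $p_j$ to $p_i$. For distinct $i,j,l$ we have $H_{ij}H_{jl}\subset H_{il}$. Indeed, if $x\in H_{ij}$ and $y\in H_{jl}$, then $x+x^*$ and $y+y^*$ lie in $\J$, and
$$
xy=2\,p_i\big((x+x^*)\circ(y+y^*)\big)p_l.
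$$

Suppose $r\ge3$. For distinct $i,j,l$ choose non-zero partial isometries $u\in H_{ij}$ and $w\in H_{lj}$. Then $H_{ij}=H_{ij}w^*w\subset H_{il}w$, and so
$$
H_{ij}u^*H_{ij}\subset H_{ij}u^*H_{il}w\subset H_{ij}H_{jl}w\subset H_{il}w\subset H_{ij}.
$$
Thus $D=H_{ij}u^*$ is a real associative algebra with unit $p_i$. For $x\in D$ we have $xx^*\in\R p_i$, and by polarization $x+x^*\in\R p_i$. So $D$ is a division algebra in which every element satisfies a real quadratic equation. By the Frobenius theorem $\dim D\le4$. Hence $\J$ is finite-dimensional. This is impossible, because the $\Ss_k$ form an infinite orthonormal sequence in $\Hh$. For the same reason $r\ne1$.

Therefore $r=2$. Every $h\in\J$ with $\varphi(h)=0$ has the form $t(p_1-p_2)+x+x^*$ with $t\in\R$ and $x\in H_{12}$. Its square $t^2\I+xx^*+x^*x$ is a scalar. By polarization and continuity, $g\circ h=\varphi(gh)\I$ for all centered $g,h\in\Hh$. In particular $\Ss_k\circ\Ss_l=\delta_{kl}\I$. Finally, positivity of $\X_1=\I+\sigma\Ss_1$ gives $\sigma\le1$.
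\end{proof}

In the following consequence, freeness is part of the conclusion.

\begin{corollary}\label{free}
Under the assumptions of Theorem \ref{main}, let the spectrum of $\X_1$ have at least three points. Suppose either that $\M$ is a factor, or that $\X_1$ is bounded and \eqref{fact} holds. Then $\X_1,\X_2,\ldots$ are free and have a free Poisson distribution.
\end{corollary}
\begin{proof}
In both cases the sequence is ergodic, and the assumption on the spectrum excludes Clifford sequences. If $\M$ is a factor, then $\kappa=\varphi(\Ss_1)^2=0$, so Step 4 applies. If $\X_1$ is bounded, it cannot have the moments of a Wishart matrix, whose trace is gamma distributed.
\end{proof}

Traces of paired words determine the central limit of an exchangeable sequence satisfying \eqref{R}, see \cite{BS}. The $q$-Gaussian rule assigns to a paired word $w$ of length $2m$ the value $\sigma^{2m}q^{\mathrm{cr}(w)}$, where $\mathrm{cr}(w)$ is the number of crossings.

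\begin{corollary}\label{q}
Under the assumptions of Theorem \ref{main}, suppose that the traces of paired words follow the $q$-Gaussian rule with $\sigma>0$. Then $q\in\{-1,0,1\}$.
\end{corollary}
\begin{proof}
The equality $c_1=c_2$ in the proof of Lemma \ref{jordan} does not use ergodicity. It gives
$$
\varphi\big((\Z_1\circ\Z_2)\,\Z_3\,\Z_1\Z_2\,\Z_3\big)=\varphi\big(\Z_1\,\Z_3\,(\Z_1\circ\Z_2)\,\Z_2\,\Z_3\big),
$$
that is, $q^3+q^2=q+q^2$.
\end{proof}

The three values are attained by the Clifford, free Poisson and gamma sequences. By contrast, if $\U$ is replaced by the difference $\X_1-\V/n$, then \eqref{L} holds for $q$-Gaussian sequences with any $q\in[-1,1]$, because they are invariant under orthogonal transformations \cite[Theorem 2.4]{Le2}. We do not know whether Theorem \ref{main} remains true when \eqref{L} is assumed for a single $n$.

\end{document}
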